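# Near-Optimal Simple Bilevel Optimization for Every Separable Upper Level, without a Joint Proximal Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a known, finite, coercive convex function $f$ over the minimizers of a composite convex function $g_1+g_2$, given a bound $P$ on the optimal value. Existing accelerated methods for composite problems of this kind assume a proximal mapping that combines $g_2$ with the upper-level objective or its sublevel sets. We allow only values, the gradient of $g_1$ and the proximal mapping of $g_2$, and we count only these oracle calls. For every separable $f$, we show that the optimal number of calls is the sum of two geometric dimensions of $f$, up to polylogarithmic factors and a factor $7$ in $P$. The upper bound is deterministic, and the lower bound holds for randomized methods. For the $\ell_1$ norm on $\mathbb R^n$ and an $L$-smooth $g_1$, an $(\epsilon_f,\epsilon_g)$-optimal solution costs $\tilde\Theta\big(\min\{n,\ n^{1/3}(P/\epsilon_f)^{2/3}+(LP^2/\epsilon_g)^{1/3}\}\big)$ calls. For nonseparable $f$ we give upper and lower bounds but do not claim that they always match.

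## 1 INTRODUCTION

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\arg\min_{z\in\mathbb R^n}\ g(z):=g_1(z)+g_2(z). \tag{P}$$

All functions are convex, $\nabla g_1$ is $L$-Lipschitz, and $g_2$ is proper and lower semicontinuous. Let $p^*$ be the optimal value of (P) and $g^*=\min g$. A point $\hat x$ is *$(\epsilon_f,\epsilon_g)$-optimal* if $f(\hat x)\le p^*+\epsilon_f$ and $g(\hat x)\le g^*+\epsilon_g$.

Wang, Shi and Jiang (2024) reach such a point at an accelerated rate by bisecting on a level $c$. Their Assumption 1(iv) supplies the proximal mapping of $g_2$ plus the indicator of $\{f\le c\}$. This *joint* oracle requires a dedicated routine for each pair $(f,g_2)$.

Whether the joint oracle is needed depends on $f$. For $f=\frac12\|x\|^2$, a scalar search simulates it. For two unknown Lipschitz functions, separate proximal mappings give only a $1/\epsilon$ complexity (Woodworth and Srebro, 2016). In applications $f$ is a specific known function, so we ask:

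> For a given upper-level objective, how many calls to the separate lower-level oracles are necessary and sufficient?

### 1.1 Our Approach

Normalize $\min f=0$ and write $K_c=\{f\le c\}$. Let $\partial_\eta f$ denote the $\eta$-subdifferential. A *$k$-cube of half-side $\sigma$* is a set $\{\bar x+\sum_{i\le k}t_ia_i:|t_i|\le\sigma\}$ with orthonormal directions $a_i$.

**Definition 1.** A *$k$-crease of height $\eta$* is a pair of $k$-cubes $X,W$ with mutually orthogonal directions and half-sides $\sigma,\tau$, such that $\sigma\tau=\eta$ and $W\subseteq\partial_\eta f(x)$ for every $x\in X$. Define

- $\kappa(P,\epsilon_f)$ as the largest $k$ for which there is a $k$-crease of height at least $\epsilon_f$ with $X\subseteq K_P$;
- $\Gamma$ as the largest $k$ for which $K_P$ contains a $k$-cube of half-side $\sqrt{k\epsilon_g/L}$.

Each number is $0$ if no such $k$ exists.

On a crease, $f$ is almost affine in $k$ directions and sharply bent in $k$ others. Our results assume that $f$ is known, finite and coercive, and that a bound $P\ge\max\{p^*,\epsilon_f\}$ is given. They count oracle calls only.

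- **Every separable objective.** The optimal number of calls is $\Omega(\kappa(P,\epsilon_f)+\Gamma)$, up to an additive constant, and $\tilde O(1+\kappa(7P,\epsilon_f)+\Gamma)$ (Theorem 3).
- **General objectives.** The same algorithm works without separability, and the cost of the smooth term is added to the cost of separating $f$ from $g_2$ (Theorem 1). The lower bound also holds without separability, for all randomized methods (Theorem 2).
- **Explicit rates.** We determine both dimensions for the $\ell_1$ norm and the elastic net, and $\kappa$ for every $\ell_p$ power (Section 5).

**Table 1.** Oracle calls for $f=\|x\|_1$ and $p^*\le P$.

| Method | Proximal oracle | Calls |
|---|---|---|
| Bisection (Wang et al., 2024) | joint | $\tilde O(P\sqrt{L/\epsilon_g})$ |
| Smoothing of $f$, with a multiplier search | $g_2$ only | $\tilde O(\sqrt n\,P/\epsilon_f+P\sqrt{L/\epsilon_g})$ |
| This paper, upper and lower bounds | $g_2$ only | $\tilde\Theta(\min\{n,\ n^{1/3}(P/\epsilon_f)^{2/3}+(LP^2/\epsilon_g)^{1/3}\})$ |

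The algorithm maintains two log-concave densities, one for the solution and one for its dual certificate. The difficulty is that acceleration must commit to averaging weights, whereas cutting-plane methods choose their weights afterwards. Nesting the two methods multiplies their costs. We avoid this by making two proximal queries per iteration and letting each dual candidate use the better answer. All candidates share one quadratic majorant of $g_1$, so one gradient per iteration suffices.

### 1.2 Related Work

Jiang et al. (2024) replace the level-set oracle of Wang et al. by the proximal mapping of $g_2+\theta f_2$, where $f_2$ is the nonsmooth part of $f$. Song et al. (2026) use the same oracle. Zhang et al. (2024) treat smooth or Lipschitz objectives on a simple set. Doron and Shtern (2023) handle composite problems at slower rates. Yu (2013) identifies special pairs for which the proximal mapping of a sum decomposes. Smoothing (Nesterov, 2005) is the standard general remedy.

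The closest algorithmic work concerns optimization in mismatched norms. Bullins et al. (2026), Martínez-Rubio and Guzmán (2026), Martínez-Rubio et al. (2026) and Loginov et al. (2026) improve the classical rates on $\ell_p$ balls. Accelerating a level method through stable centers, and the exponent $1/3$ for smooth minimization on the $\ell_1$ ball, are due to this line of work. There the feasible set is known. Here $g_2$ is unknown, so the geometry of the subgradients of $f$ matters as well.

We also use several older ideas:

- gap-reduction phases (Lemaréchal, Nemirovskii and Nesterov, 1995);
- cuts built from a pair of proximal steps (Eckstein and Svaiter, 2008);
- the dual description of acceleration (Lan and Zhou, 2018);
- the coding interpretation of the Wills functional (Mourtada, 2023);
- the ideal risk of Donoho and Johnstone (1994).

Our second query resembles an extragradient step.

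Randomized lower bounds for linear systems appear in Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026). Like the last two, we use the conditional invariance of a Haar matrix. We apply it to hide the determinant, which gives hard instances in dimension proportional to the number of queries.

## 2 PRELIMINARIES

The Euclidean norm is $\|\cdot\|$, with unit ball $\mathbb B$. The convex conjugate of $f$ is $f^\dagger$. The Fenchel gap is $\mathcal E(x,w)=f(x)+f^\dagger(w)-\langle w,x\rangle$, so $w\in\partial_\eta f(x)$ means $\mathcal E(x,w)\le\eta$. The letters $c$ and $C$ denote positive absolute constants.

We use three facts about log-concave densities (Lovász and Vempala, 2007, Section 5).

- **(F1)** Marginals of log-concave functions are log-concave.
- **(F2)** A closed half-space containing the mean has probability at least $1/e$.
- **(F3)** A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr(|X|>t)\le e^{1-t}$.

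Let $\operatorname{gw}(V)=\mathbb E\max_{v\in V}\langle\xi,v\rangle$ be the Gaussian width, where $\xi$ is standard Gaussian. For a nonempty compact convex set $S$, define

$$d(S,\sigma)=\inf\Big\{\dim E\cdot\ln\Big(1+\frac{\operatorname{diam}S}{\sigma}\Big)+\frac{\operatorname{gw}(V)}{\sigma}+\frac{r^2}{\sigma^2}\ :\ S\subseteq E+V+r\mathbb B\Big\}.$$

The infimum is over subspaces $E$, compact convex sets $V$ and radii $r\ge0$. This quantity is monotone in $S$ and nonincreasing in $\sigma$. It satisfies $d(aS,a\sigma)=d(S,\sigma)$ for $a>0$, and $d(S,\sigma/t)\le t^2d(S,\sigma)$ for $t\ge1$.

**Lemma 1.** *There is a log-concave probability density $\nu$ with Gaussian tails such that $\mathrm{KL}(N(x,\sigma^2I)\,\|\,\nu)\le d(S,\sigma)+1$ for every $x\in S$.*

We call $\nu$ a *prior for $(S,\sigma)$*. The next lemma explains the second proximal query.

**Lemma 2.** *Let $X_1$ be an affine function of a log-concave random vector, with mean $0$ and standard deviation $A$. The event $\mathcal R=\{X_1\ge A/10\}$ has probability at least $1/4$. If $X_2$ is affine with $\mathbb E[X_2\mid\mathcal R]=0$, and $t\ge0$ satisfies $tA\le10^{-3}$, then*

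$$\mathbb E\,e^{t\min\{X_1,X_2\}}\le1-tA/200.$$

### 2.1 Assumptions

**Assumption 1.**

1. The function $f:\mathbb R^n\to\mathbb R$ is convex, coercive and known explicitly, with $\min f=0$.
2. The function $g_1$ is convex with $L$-Lipschitz gradient on $\mathbb R^n$, where $L>0$ is known. The function $g_2$ is proper, lower semicontinuous and convex.
3. The function $g$ has a minimizer, and a number $P\ge\max\{p^*,\epsilon_f\}$ is known.

One *operation* evaluates $g_1$, $\nabla g_1$, $g_2$, or $\operatorname{prox}_{tg_2}$ for a chosen $t>0$, at one point. Let $\mathcal N$ be the least number of operations with which a randomized method returns an $(\epsilon_f,\epsilon_g)$-optimal point, with probability at least $2/3$, for every admissible $g$.

Put $K=K_P$ and $R=\operatorname{diam}K$, and define

$$M=\max\{\|w\|:w\in\partial_{4P}f(x),\ x\in K_{5P}\},\qquad \chi=2n+\frac{MR}{\epsilon_f}+\frac{LR^2}{\epsilon_g}.$$

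Convexity gives $P\le MR$. The notation $\tilde O$ hides powers of $\ln\chi$.

**Remark 1.** Computation with known functions is not counted. The algorithm computes moments of log-concave densities and solves auxiliary convex programs. We make no claim about its running time.

## 3 MAIN ALGORITHM AND CONVERGENCE ANALYSIS

### 3.1 Reducing a Gap

Let $\Phi=F+G_1+G_2$, where $F$ is known, finite and convex, $G_1$ is convex and $L_0$-smooth, and $G_2$ is proper, closed and convex. The subroutine receives a point $\bar y\in\operatorname{dom}G_2$, a nonempty compact convex set $S$, and numbers $\Delta,\sigma>0$. Set

$$\ell=\Phi(\bar y)-\tfrac34\Delta,\qquad H=\partial_\Delta F(\bar y),\qquad \tau=\frac{\Delta}{56\sigma},\qquad\lambda=\frac\sigma\tau,\qquad \frac\Delta\delta=4d(H,\tau)+4+\frac{L_0\Delta}{\tau^2}.$$

Then $\mathcal L:=\tau^2/\delta\ge L_0$. A gradient evaluation at $u$ determines the concave quadratic

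$$q_u(s)=G_1(u)-\langle s,u\rangle-\frac{\|s-\nabla G_1(u)\|^2}{2\mathcal L}\ \ge\ -G_1^\dagger(s).$$

Let $\nu$ be a prior for $(H,\tau)$. The subroutine maintains a point $u$ and a concave function $\psi(w,s)$. They define the *dual density*

$$\frac1Z\,(2\pi\tau^2)^{-n/2}\,\nu(w)\exp\Big(\frac{\psi(w,s)+q_u(s)-\ell}{\delta}\Big),$$

where $Z$ is the normalizing constant.

For a primal point $x$ and a dual point $(w_i,s_i)$, a *probe* computes

$$y_i=\operatorname{prox}_{\lambda G_2}(x-\lambda(w_i+s_i)),\qquad z_i=\operatorname{prox}_{\lambda F}(x+\lambda w_i),\qquad \rho_i^2=\|y_i-x\|^2+\|z_i-x\|^2.$$

It also forms the affine functions

$$\begin{aligned}
\Lambda_i(w,s)&=F(z_i)+G_2(y_i)+\langle w,y_i-z_i\rangle+\langle s,y_i\rangle,\\
X_i(w,s)&=\langle w-w_i,y_i-z_i\rangle+\langle s-s_i,y_i-x\rangle,\\
\underline F_i(x')&=F(z_i)+\langle w_i-(z_i-x)/\lambda,\ x'-z_i\rangle,\\
\underline G_i(x')&=G_2(y_i)-\langle w_i+s_i+(y_i-x)/\lambda,\ x'-y_i\rangle .
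\end{aligned}$$

Proximal optimality gives $\underline F_i\le F$ and $\underline G_i\le G_2$.

**Algorithm 1 (gap reduction).** Let $\pi$ be a prior for $(S,\sigma/4)$. Initialize $Y=\{\bar y\}$, $u=\bar y$, $\hat G=-\infty$ and $\psi(w,s)=F(\bar y)+G_2(\bar y)+\langle s,\bar y\rangle$.

While $\delta\ln Z>\Delta/4$ and some point of $S$ satisfies $F+\hat G\le\ell$, do the following.

1. Let $x$ be the mean of $\pi$ and $(w_1,s_1)$ the mean of the dual density. Probe there. Let $A$ be the standard deviation of $X_1$ under the dual density.
2. Let $(w_2,s_2)$ be the mean of the dual density conditioned on $X_1\ge A/10$. Probe there with the same $x$.
3. Put $\gamma=1/(\Delta+3000A)$, $\beta=\gamma\delta/(1+\gamma\delta)$ and $u^+=\beta x-(1-\beta)\nabla q_u(s_1)$. Evaluate $G_1(u^+)$ and $s^+=\nabla G_1(u^+)$. Let $T$ be the tangent of $G_1$ at $u^+$.
4. Add $y_1,y_2$ to $Y$. Replace $\hat G$ by $\max\{\hat G,\ T+\underline G_1,\ T+\underline G_2\}$. Put $m_i=\underline F_i+\underline G_i+T$.
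5. *Primal step.* If $m_i(x)>\ell+\sigma\|\nabla m_i\|$ for some $i$, put $\theta=-\nabla m_i/\|\nabla m_i\|$. Multiply $\pi(x')$ by $\exp\big(-(1-\langle\theta,x'-x\rangle/\sigma)_+\big)$ and renormalize. If $\nabla m_i=0$, skip this update, since the loop ends.
6. *Dual step.* Otherwise, set $u\leftarrow u^+$ and
$$\psi\leftarrow(1-\beta)\psi+\beta\Big[\min_{i=1,2}\Big(\Lambda_i+\frac{\rho_i^2}{2\lambda}\Big)+3\sigma\tau\Big].$$

On exit, if $F+\hat G>\ell$ throughout $S$, return $\hat G$. Otherwise return the convex combination of $Y$ constructed in Appendix A.2.

**Proposition 1.** *Algorithm 1 returns either a point with $\Phi\le\Phi(\bar y)-\Delta/4$, or a polyhedral convex minorant $\hat G\le G_1+G_2$ with $F+\hat G>\ell$ on $S$. Its number of operations is*

$$O\big(1+d(S,\sigma)+d(H,\Delta/\sigma)+L_0\sigma^2/\Delta\big).$$

### 3.2 The Outer Search

Let $f_\mu(y)=\min_x\{f(x)+\|x-y\|^2/(2\mu)\}$. A *state* consists of a point $y\in\operatorname{dom}g$ and a polyhedral convex minorant $\hat g\le g$. For $a,b,\mu>0$, its *gap* is

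$$\Delta=af_\mu(y)+bg(y)-l,\qquad l=\min_K(af+b\hat g).$$

Since $K$ contains a solution of (P),

$$a(f_\mu(y)-p^*)+b(g(y)-g^*)\le\Delta. \tag{1}$$

The procedure $\mathrm{Solve}(a,b,\mu)$ repeats the following while $\Delta>1$. It calls Algorithm 1 with $F=af_\mu$, $G_i=bg_i$, $\bar y=y$ and

$$S=\{x\in K:af(x)+b\hat g(x)\le l+\Delta\},$$

choosing $\sigma$ to minimize the bound of Proposition 1 within a factor $2$. It then replaces $y$ by the returned point, or $\hat g$ by $\max\{\hat g,\hat G/b\}$. In either case the gap falls to at most $3\Delta/4$.

**Algorithm 2 (bilevel method).** Put $b_0=4/\epsilon_g$, $\mu_0=\epsilon_f/(2M^2)$ and $I=\lceil\log_2(2\chi^2)\rceil$.

1. Let $x^f$ minimize $f$. Initialize $y=\operatorname{prox}_{g_2/L}(x^f-\nabla g_1(x^f)/L)$ and
$$\hat g(x)=g(y)+\tfrac L2\|y-x^f\|^2+L\langle x^f-x,\ y-x^f\rangle.$$
2. For $i=I,I-1,\dots,0$, run $\mathrm{Solve}(1/P,\,2^{-i}b_0,\,2^i\mu_0)$. Call the resulting point $x_0$.
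3. For $j=1,2,\dots$, put $a_j=2^j/P$, run $\mathrm{Solve}(a_j,b_0,\mu_0)$, and call the resulting point $x_j$.
   - If $g(x_j)>g(x_0)+\epsilon_g/2$, return the convex combination of $x_{j-1}$ and $x_j$ whose weights average their $g$-values to $g(x_0)+\epsilon_g/2$.
   - Otherwise, if $a_j\ge2/\epsilon_f$, return $x_j$.

### 3.3 Convergence Analysis under Assumption 1

For $\eta\in[\epsilon_f/4,4P]$, $y\in K_{5P}$ and $\bar w\in\mathbb R^n$, put

$$S_{\eta,\bar w}=\{x\in K:\mathcal E(x,\bar w)\le\eta\},\qquad H_{\eta,y}=\partial_\eta f(y).$$

Taking the supremum over all such choices with $S_{\eta,\bar w}\neq\emptyset$, define

$$\mathcal T=\sup\ \inf_{\sigma>0}\Big\{d(S_{\eta,\bar w},\sigma)+d(H_{\eta,y},\eta/\sigma)+\frac{L\sigma^2}{\epsilon_g}\Big\}.$$

**Theorem 1.** *Under Assumption 1, Algorithm 2 returns an $(\epsilon_f,\epsilon_g)$-optimal point after $O((1+\mathcal T)\ln^2\chi)$ operations.*

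**Corollary 1.** *Under Assumption 1, let $f$ be a norm whose unit ball and dual unit ball have Gaussian widths $\omega$ and $\omega^\circ$. Then*

$$\mathcal N=\tilde O\Big(1+\sqrt{\omega\omega^\circ P/\epsilon_f}+(L\omega^2P^2/\epsilon_g)^{1/3}\Big).$$

## 4 LOWER BOUNDS AND SEPARABLE OBJECTIVES

### 4.1 A Lower Bound for Each Objective

**Theorem 2.** *Under Assumption 1, the following hold for every $f$.*

*(a) $\mathcal N\ge c\,\kappa(P,\epsilon_f)-2$, even if $g_1=0$ and $g_2$ is the indicator of an affine subspace.*

*(b) $\mathcal N\ge c\,\Gamma-2$, even if $g_2=0$ and $g_1$ is quadratic.*

In part (b), a joint proximal oracle reveals nothing about $g$. The term $\Gamma$ is therefore unavoidable with that oracle too.

### 4.2 Matching Bounds under Separability

**Assumption 2.** The upper-level objective has the form $f(x)=\sum_{i=1}^nf_i(x_i)$.

The functions $f_i$ may differ from one another, and they need not be smooth, symmetric or strongly convex.

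**Theorem 3.** *Under Assumptions 1 and 2,*

$$c\big(\kappa(P,\epsilon_f)+\Gamma\big)-2\ \le\ \mathcal N\ \le\ C\big(1+\kappa(7P,\epsilon_f)+\Gamma\big)\ln^4\chi.$$

*Algorithm 2 attains the upper bound. If $f$ is positively homogeneous of some degree, then $7P$ can be replaced by $P$.*

Thus, for separable $f$, the joint oracle saves at most polylogarithmic factors whenever $\kappa(7P,\epsilon_f)=O(1+\Gamma)$.

## 5 EXAMPLES

The elastic net is the upper-level objective in the sparse examples of Wang et al. (2024).

**Corollary 2.** *Under Assumption 1, let $f=\|x\|_1+\frac\alpha2\|x\|^2$ with $\alpha\ge0$. Reading $1/0$ as $\infty$, put*

$$\kappa_0=\min\Big\{n,\ n^{1/3}\Big(\frac P{\epsilon_f}\Big)^{2/3},\ \sqrt{\frac n{\alpha\epsilon_f}}\Big\},\qquad \Gamma_0=\min\Big\{n,\ \Big(\frac{LP^2}{\epsilon_g}\Big)^{1/3},\ \sqrt{\frac{LP}{\alpha\epsilon_g}}\Big\}.$$

*Then $c(\kappa_0+\Gamma_0)-3\le\mathcal N\le C(1+\kappa_0+\Gamma_0)\ln^4\chi$.*

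**Corollary 3.** *Fix $1<p<\infty$, let $f=\frac1p\|x\|_p^p$, and let $P\ge\epsilon_f$. Up to constants depending on $p$,*

$$1+\kappa(P,\epsilon_f)\ \asymp\ \min\Big\{n,\ (nP/\epsilon_f)^{\frac{|p-2|}{2p+|p-2|}}\Big\}.$$

For $p=2$, the joint oracle is therefore dispensable. For other $p$, the exponent of $n$ coincides with that of the $\ell_p$ regression method of Adil et al. (2019). Their method solves reweighted least-squares problems, whereas our oracle uses one fixed metric.

**Example 1.** The first nonconstant term of Corollary 1 cannot be improved in general. On $\mathbb R^{2m}$, take

$$f(x',x'')=\|x'\|_1/\sqrt m+\sqrt m\,\|x''\|_\infty .$$

Then $\omega\omega^\circ=O(m\ln 2m)$. For $k\le m$, let $k$ coordinates of $x'$ range over $[0,P\sqrt m/k]$, with all other coordinates zero. Let $w'=\mathbf 1/\sqrt m$, and let $k$ coordinates of $w''$ range over $[-\sqrt m/k,\sqrt m/k]$, with the rest zero. The Fenchel gap vanishes on these cubes, so they form a crease of height $Pm/(2k^2)$. Hence $\kappa(P,\epsilon_f)\ge\lfloor\min\{m,\sqrt{mP/(2\epsilon_f)}\}\rfloor$.

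## 6 CONCLUSION

For a known, finite, coercive and separable upper-level objective, two geometric dimensions determine the oracle complexity of (P), up to the factors in Theorem 3. One is unavoidable even with a joint proximal oracle. The other arises from separating the two nonsmooth terms, and the two costs add. We leave open a matching characterization for all nonseparable objectives, and an implementation with inexpensive iterations.

## A PROOFS OF THE MAIN RESULTS

We repeatedly use the Gibbs inequality $\ln\int e^\phi\,d\mu\ge\mathbb E_Q\phi-\mathrm{KL}(Q\|\mu)$, valid for a probability measure $Q$ and a reference measure $\mu$.

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Scale so that $\sigma=1$, and take $E,V,r$ within $1$ of the infimum. Let $V'$ be the product of two sets: a box in $E$ with sides $\operatorname{diam}S$ containing the projection of $S$, and the projection of $V$ onto $E^\perp$. Every $x\in S$ is within distance $r$ of $V'$. Put

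$$\nu(z)=\frac{(2\pi)^{-n/2}e^{-\operatorname{dist}(z,V')^2/2}}{\mathcal W(V')},$$

where the normalizer $\mathcal W$ is the Wills functional. Since $\mathbb E\operatorname{dist}(x+\xi,V')^2\le n+r^2$, the divergence is at most $r^2/2+\ln\mathcal W(V')$.

The functional $\mathcal W$ is multiplicative over orthogonal products, and $\mathcal W([0,D])=1+D/\sqrt{2\pi}$. Every compact convex set $V$ satisfies $\ln\mathcal W(V)\le\operatorname{gw}(V)$ (McMullen, 1991; Vitale, 1996). Projection does not increase Gaussian width, so the claim follows. ∎

*Lemma 2.* The case $A=0$ is immediate. Otherwise (F2) and (F3) give $\Pr(\mathcal R)\ge1/e-1/10>1/4$. They also give $\mathbb E|X_1|^j\le e\,j!\,A^j$, and hence $\mathbb Ee^{tX_1}\le1+3t^2A^2$.

The law conditioned on $\mathcal R$ is log-concave. By (F2), the event $\mathcal R\cap\{X_2\le0\}$ has probability at least $1/(4e)$. On that event, $e^{tX_1}-e^{t\min\{X_1,X_2\}}\ge tA/10$. Therefore

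$$\mathbb Ee^{t\min\{X_1,X_2\}}\le1+3t^2A^2-\frac{tA}{40e}\le1-\frac{tA}{200}.\qquad∎$$

### A.2 Proof of Proposition 1

Both densities remain log-concave, and each iteration uses $O(1)$ operations.

**Primal steps.** Suppose that after $k$ primal steps some $x'\in S$ still satisfies $F(x')+\hat G(x')\le\ell$. At each of those steps $m_i(x')\le\ell$, so $\langle\theta,x'-x\rangle\ge\sigma$.

By (F2), each step multiplies the unnormalized mass of $\pi$ by at most $1-e^{-1}(1-e^{-1})\le e^{-1/4}$. Under $N(x',\sigma^2I/16)$, each penalty $(1-\langle\theta,\cdot-x\rangle/\sigma)_+$ has mean at most $1/8$. The Gibbs inequality and Lemma 1 give

$$-k/4\ge-k/8-d(S,\sigma/4)-1.$$

Hence there are $O(1+d(S,\sigma))$ primal steps.

**Dual steps.** We show that each dual step lowers $\ln Z$ by at least $10^{-6}$. Expectations here refer to the current dual density. Put $h=s^+-s_1$.

*Concentration.* The density is $e^{-\|s\|^2/(2\tau^2)}$ times a log-concave function. By (F1), the map $v\mapsto\ln\mathbb Ee^{\langle v,s\rangle}-\tau^2\|v\|^2/2$ is concave. Its tangent at zero gives

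$$\ln\mathbb Ee^{\langle v,s-s_1\rangle}\le\tau^2\|v\|^2/2. \tag{2}$$

The conditioning event in step 2 has probability at least $1/4$. So (2) and Jensen's inequality give $\|s_2-s_1\|\le\tau\sqrt{2\ln4}\le2\tau$.

*The probes.* Direct substitution gives

$$\Lambda_i(w,s)+T(x)-\langle s,x\rangle=m_i(x)-\rho_i^2/\lambda+X_i(w,s),$$

$$\nabla m_i=s^+-s_i-(y_i+z_i-2x)/\lambda.$$

In a dual step, $m_i(x)\le\ell+\sigma\|\nabla m_i\|\le\ell+\sigma(\|h\|+2\tau+\sqrt2\rho_i/\lambda)$. Also $\sqrt2\sigma\rho_i-\rho_i^2/2\le\sigma^2$ and $\sigma^2/\lambda=\sigma\tau$. Therefore

$$\Lambda_i+\frac{\rho_i^2}{2\lambda}+3\sigma\tau+T(x)-\langle s,x\rangle\le\ell+X_i+\sigma\|h\|+6\sigma\tau. \tag{3}$$

*The gradient.* We claim that, for every $s$,

$$q_{u^+}(s)\le(1-\beta)\Big[q_u(s)+\frac{\langle h,s-s^+\rangle}{\mathcal L}\Big]+\beta\Big[T(x)-\langle s,x\rangle-\frac{\|s-s^+\|^2}{2\mathcal L}\Big]. \tag{4}$$

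Both sides are quadratics with Hessian $-I/\mathcal L$. By the choice of $u^+$, both have gradient $-u^+$ at $s^+$. It remains to compare their values at $s^+$. There

$$q_{u^+}(s^+)=T(x)-\langle s^+,x\rangle=-G_1^\dagger(s^+)\le q_u(s^+),$$

which proves (4).

*The potential.* Let $\psi^+$ and $Z^+$ denote the updated quantities. Use $\beta=(1-\beta)\gamma\delta$ and $\mathcal L\delta=\tau^2$. Then (3) and (4) give

$$\frac{\psi^++q_{u^+}-\ell}{\delta}\le(1-\beta)\Big[\frac{\psi+q_u-\ell}{\delta}+\Xi\Big]-\beta\,\frac{\|s-s^+\|^2}{2\tau^2},$$

where

$$\Xi=\gamma\big(\min\{X_1,X_2\}+\sigma\|h\|+6\sigma\tau\big)+\frac{\langle h,s-s_1\rangle-\|h\|^2}{\tau^2}.$$

The function $(2\pi\tau^2)^{-n/2}\nu(w)e^{-\|s-s^+\|^2/(2\tau^2)}$ integrates to $1$. Hölder's inequality therefore yields $Z^+\le(Z\,\mathbb Ee^\Xi)^{1-\beta}$.

Apply Hölder's inequality again, with exponents $3$ and $3/2$. Lemma 2 with $t=3\gamma$, together with (2), gives

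$$\begin{aligned}
\ln\mathbb Ee^\Xi&\le-\frac{\gamma A}{200}-\frac{\|h\|^2}{4\tau^2}+\gamma\sigma\|h\|+6\gamma\sigma\tau\\
&\le-\frac{\gamma A}{200}+\gamma^2\sigma^2\tau^2+6\gamma\sigma\tau\ \le\ \gamma\Big(\frac\Delta8-\frac A{200}\Big).
\end{aligned}$$

The last step uses $\gamma\sigma\tau\le1$ and $7\sigma\tau=\Delta/8$. While the loop runs, $\delta\ln Z>\Delta/4$. Also $1-\beta\ge4/5$. Hence

$$\ln Z-\ln Z^+\ge(1-\beta)\big(\gamma\delta\ln Z-\ln\mathbb Ee^\Xi\big)\ge\frac45\cdot\frac{\Delta/8+A/200}{\Delta+3000A}\ge10^{-6}.$$

Initially $\ln Z=3\Delta/(4\delta)$. So there are $O(\Delta/\delta)=O(1+d(H,\Delta/\sigma)+L_0\sigma^2/\Delta)$ dual steps.

**The output.** Define

$$\mathcal U(w,s)=\min_{y\in Y}\{G_2(y)+\langle w+s,y\rangle\}-F^\dagger(w).$$

With $\xi,\xi'$ independent standard Gaussian vectors, we claim the invariant

$$\mathcal U(w,s)\le\mathbb E\,\psi(w+\tau\xi,s+\tau\xi'). \tag{5}$$

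It holds initially by Fenchel's inequality. Enlarging $Y$ only decreases $\mathcal U$, and after step 4 we have $\mathcal U\le\min_i\Lambda_i$.

The perturbation changes $\Lambda_i$ by two terms. The first, $\tau\langle\xi',x\rangle$, has mean zero and is common to both $i$. The second is a centered Gaussian of variance at most $3\tau^2\rho_i^2$. After adding $\rho_i^2/(2\lambda)$, the second term is at least $-\frac32\sigma\tau\zeta_i^2$ for a standard normal $\zeta_i$. The minimum over $i$ therefore loses at most $3\sigma\tau$ in expectation. The constant in step 6 compensates for this loss, which proves (5).

Suppose the loop ends with $\delta\ln Z\le\Delta/4$. For $w\in H$ and any $s$, apply the Gibbs inequality with $Q=N((w,s),\tau^2I)$. Averaging $q_u/\delta$ loses $n/2$. This cancels the entropy of the $s$-component relative to $(2\pi\tau^2)^{-n/2}ds$. By (5),

$$\mathcal U(w,s)+q_u(s)\le\ell+\delta\big(\ln Z+d(H,\tau)+1\big)\le\Phi(\bar y)-\Delta/4.$$

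For $w\notin H$, the choice $y=\bar y$ gives $\mathcal U(w,s)+q_{\bar y}(s)\le\Phi(\bar y)-\Delta$.

Put $q=\min\{q_u,q_{\bar y}\}$, which is concave and at least $-G_1^\dagger$. The minimax theorem on the simplex gives weights $t_y$, $y\in Y$, such that $\hat y=\sum t_yy$ satisfies

$$F(\hat y)+\sum_{y\in Y}t_yG_2(y)+\sup_s\{\langle s,\hat y\rangle+q(s)\}\le\Phi(\bar y)-\Delta/4.$$

The weights depend only on known data, and the left side is at least $\Phi(\hat y)$. Algorithm 1 returns $\hat y$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

**Cost of one call.** Consider a call with $1<\Delta\le4aP$, $a\le4/\epsilon_f$ and $b\le b_0$. Put $\eta=\Delta/a\in[\epsilon_f/4,4P]$.

Let $x^\circ$ minimize $af+b\hat g$ over $K$. Slater's condition holds for $f\le P$. So there are $\theta\ge0$ and $\bar w\in\partial f(x^\circ)$ with $\theta(f(x^\circ)-P)=0$ and $-(a+\theta)\bar w\in b\,\partial\hat g(x^\circ)$. For $x\in S$,

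$$(a+\theta)\,\mathcal E(x,\bar w)\le(a+\theta)(f(x)-f(x^\circ))+b(\hat g(x)-\hat g(x^\circ))\le\Delta.$$

Thus $S\subseteq S_{\eta,\bar w}$.

Put $y'=\operatorname{prox}_{\mu f}(y)$. By (1), $f(y')\le f_\mu(y)\le5P$. The Fenchel gap of $f_\mu$ at $(y,w)$ equals $\mathcal E(y',w)+\|y-y'-\mu w\|^2/(2\mu)$. Hence $\partial_\Delta F(y)\subseteq aH_{\eta,y'}$. Finally, $bL/\Delta\le4L/\epsilon_g$. By Proposition 1, the call costs $O(1+\mathcal T)$ operations.

**Number of calls.** The initial $\hat g$ is a minorant of $g$ (Beck and Teboulle, 2009, Lemma 2.3). Evaluating it at a solution of (P) gives $\|y-x^f\|\le2R$. Its definition gives $g(y)-\min_K\hat g\le LR^2/2$.

At $i=I$ we have $\mu\ge R^2/P$ and $b\le2/(LR^2)$, so the initial gap is at most $3$. We also have $f_{\mu/2}\le2f_\mu$, and $f\le P$ on $K$. With $a=1/P$, doubling $b$ and halving $\mu$ therefore changes a gap $\Delta$ into at most $2\Delta+1$. Every Solve in step 2 thus starts with gap at most $3$ and makes $O(1)$ calls.

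In step 3, write $a_0=1/P$. Inequality (1) gives $f_{\mu_0}(x_{j-1})\le2P$, so Solve number $j$ starts with gap at most $1+a_jP$. Throughout, $a_j\le4/\epsilon_f$. All calls therefore satisfy the conditions above, and their total number is $O(\ln^2\chi)$.

**Correctness.** Put $B_j=b_0(g(x_j)-g^*)\ge0$. By (1),

$$a_j(f_{\mu_0}(x_j)-p^*)\le1-B_j .$$

In particular $B_0\le2$. The threshold in step 3 corresponds to $B=B_0+2\in[2,4]$. Both outputs therefore satisfy $g(\hat x)\le g^*+\epsilon_g$.

If $\hat x=x_j$, then $f_{\mu_0}(\hat x)\le p^*+\epsilon_f/2$. Otherwise $\hat x=(1-t)x_{j-1}+tx_j$ with $(1-t)B_{j-1}+tB_j=B$, and

$$a_j(f_{\mu_0}(\hat x)-p^*)\le2(1-t)(1-B_{j-1})+t(1-B_j)\le2-B\le0.$$

In both cases $y'=\operatorname{prox}_{\mu_0f}(\hat x)$ satisfies $f(y')\le p^*+\epsilon_f/2\le2P$ and $\|\hat x-y'\|\le\mu_0M$. Subgradients on $K_{5P}$ have norm at most $M$, and $\mu_0M^2=\epsilon_f/2<3P$. So the segment from $y'$ to $\hat x$ stays in $K_{5P}$, and $f(\hat x)\le f(y')+\epsilon_f/2\le p^*+\epsilon_f$. ∎

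For Corollary 1, $H_{\eta,y}$ lies in the dual unit ball and $\operatorname{gw}(K)=P\omega$. The expression defining $\mathcal T$ is thus at most $P\omega/\sigma+\omega^\circ\sigma/\eta+L\sigma^2/\epsilon_g$. Take $\sigma=\min\{(P\omega\eta/\omega^\circ)^{1/2},\ (P\omega\epsilon_g/L)^{1/3}\}$. ∎

### A.4 Proof of Theorem 2

**A hidden determinant.** Let $N\ge3$ be odd, let $V$ be Haar distributed on $SO(N)$, and put $J=I-2e_1e_1^\top$.

*A procedure making at most $N-1$ adaptive queries to $U$ or $U^\top$ has the same output law for $U=V$ and for $U=JV$.*

To see this, take $U$ Haar on $O(N)$ and fix the procedure's random bits. Each query reveals a pair $(x,Ux)$. Let $E$ be the span of these vectors $x$. By induction on the queries, given the transcript, $U$ restricted to $E^\perp$ is a uniformly random isometry onto $(UE)^\perp$. Since $E^\perp\ne\{0\}$, the determinant of $U$ is independent of the transcript. The laws of $V$ and $JV$ are the laws of $U$ conditioned on its determinant, which proves the claim.

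Let $\zeta$ be a unit vector with $V\zeta=\zeta$. Up to sign, it is uniform on the sphere. The density of its first coordinate is at most $\sqrt{N/(2\pi)}$, so the event

$$\mathcal G=\{|\zeta_1|\ge1/(4\sqrt N)\}$$

has probability at least $4/5$. Directly,

$$(I-JV)\frac{\zeta}{2\zeta_1}=e_1,\qquad \zeta^\top(I-V)=0. \tag{6}$$

We also use Kashin's theorem (1977). There is an absolute $c_0\in(0,1]$ such that, whenever $N\le m/2$, some linear isometry $Q:\mathbb R^N\to\mathbb R^m$ satisfies $\|Qv\|_1\ge c_0\sqrt m\|v\|$ for all $v$. By duality, $Q^\top[-1,1]^m\supseteq c_0\sqrt m\,\mathbb B$.

In both parts below, $N$ is the largest odd integer at most $c_0^2m/80$, and $\rho=c_0\sigma\sqrt{m/N}/2$. If $N<3$, the stated bounds are trivial. For $U=JV$, on $\mathcal G$, the solution $u=\rho\zeta/(2\zeta_1)$ of $(I-U)u=\rho e_1$ has norm at most $c_0\sigma\sqrt m$. Therefore

$$(I-U)Q^\top t=\rho e_1\quad\text{for some }t\in[-\sigma,\sigma]^m. \tag{7}$$

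**Part (a).** Take a $k$-crease $(X,W)$ with $k=\kappa(P,\epsilon_f)$, height $\eta=\sigma\tau\ge\epsilon_f$ and centers $\bar x,\bar w$. Put $m=\lfloor k/2\rfloor$.

Pair the directions of each cube, and in each pair's plane choose a unit vector orthogonal to $\bar w$. This gives $m$-dimensional subcubes with the same centers and half-sides. Their direction matrices $\mathbf A$ and $\mathbf B$ have columns orthogonal to $\bar w$. Let $g_1=0$, and let $g_2$ be the indicator of

$$\mathcal C=\{\bar x+\mathbf At+\mathbf BQv\ :\ Q^\top t-v=U(Q^\top t+v)+\rho e_1\}.$$

In orthonormal coordinates, $\mathcal C$ is the product of a known affine set and the graph of a map $x\mapsto Ux+b$ with $b$ known. The projection of $(x',x'')$ onto this graph has first component $(x'+U^\top(x''-b))/2$. So each operation needs at most two matrix queries, and a membership test needs one.

Suppose $U=JV$ and $\mathcal G$ holds. By (7), $\mathcal C$ meets $X$ at some point $x$. Then $p^*\le f(x)\le P$, so the instance is admissible. Since $\bar w\in\partial_\eta f(x)$ is orthogonal to $x-\bar x$, we also have $p^*\le f(\bar x)+\eta$.

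Suppose $U=V$ and $\mathcal G$ holds. By (6), every $x\in\mathcal C$ has $\langle\zeta,v\rangle=-\rho\zeta_1/2$. Hence $\|v\|\ge c_0\sigma\sqrt m/(16N)$. The vector $\bar w+\tau\mathbf B\operatorname{sign}(Qv)$ belongs to $W\subseteq\partial_\eta f(\bar x)$, so

$$f(x)\ge f(\bar x)+\tau\|Qv\|_1-\eta\ge f(\bar x)+\frac{c_0^2m}{16N}\,\eta-\eta\ge f(\bar x)+4\eta.$$

Run a correct method, stopping it after $\mathcal N$ operations. Test whether its output lies in $\mathcal C$ and has $f\le f(\bar x)+2\eta$. The test succeeds with probability at least $\frac45\cdot\frac23$ for $U=JV$, and at most $\frac15$ for $U=V$. Thus $2\mathcal N+1\ge N$, which proves (a).

**Part (b).** Put $m=\Gamma$. Take an $m$-cube in $K$ with center $\bar x$, direction matrix $\mathbf A$ and half-side $\sigma=\sqrt{m\epsilon_g/L}$. Let $g_2=0$ and

$$g_1(x)=\frac L8\big\|(I-U)Q^\top\mathbf A^\top(x-\bar x)-\rho e_1\big\|^2 .$$

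This function is $L$-smooth. A gradient needs two matrix queries, and a value needs one.

On $\mathcal G$, if $U=JV$, then (7) gives a zero of $g$ in $K$. The instance is then admissible, with $g^*=0$. If instead $U=V$, then (6) gives, for every $x$,

$$g(x)\ge\frac{L\rho^2\zeta_1^2}8\ge\frac{c_0^2m^2}{512N^2}\,\epsilon_g>\epsilon_g.$$

Testing whether the output has $g\le\epsilon_g$ again yields $2\mathcal N+1\ge N$. ∎

### A.5 Proof of Theorem 3

The lower bound is Theorem 2. For the upper bound, we estimate $\mathcal T$.

Call a compact convex set $S$ *solid about $x^\circ$* if, for each $x\in S$, it contains the coordinate box with opposite corners $x^\circ$ and $x$. A compact sublevel set of a separable convex function is solid about any minimizer. For such a set, define

$$m(S,\sigma)=\max_{x\in S}\sum_i\min\{1,(x_i-x_i^\circ)^2/\sigma^2\}.$$

We use two elementary operations.

- *Grouping.* If the sum above is at least $2j$, greedy grouping gives $j$ disjoint sets of coordinates, on each of which $x-x^\circ$ has norm at least $\sigma$. Thus $S$ contains a $j$-cube of half-side $\sigma/2$.
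- *Merging.* Summing directions $t$ at a time turns a $k$-cube into a $\lfloor k/t\rfloor$-dimensional subcube whose half-side is $\sqrt t$ times larger.

**Lemma 3.** *If $S$ is solid and $m(S,\sigma)\le k$ for an integer $k\ge1$, then*

$$d(S,\sigma)\le Ck\ln(2n)\,\big[\ln(2n)+\ln(1+\operatorname{diam}S/\sigma)\big].$$

*Proof.* Assume $x^\circ=0$ and $k\le n$. For a power of two $j\le k$, call a set of $j$ coordinates *heavy* if some $x\in S$ has magnitude at least $2k\sigma/j$ on all of them.

There cannot be $\lfloor k/j\rfloor+1$ disjoint heavy sets of size $j$. Indeed, this number is at most $2k/j$. Restricting the witnesses to their sets and averaging would give a point of $S$ with more than $k$ coordinates of magnitude at least $\sigma$.

For each $j$, take a maximal disjoint family of heavy sets. Let $J$ be the union of all these sets, so $|J|\le k(1+\log_2k)$. For any $x\in S$ and $i\le k$, the $i$-th largest magnitude outside $J$ is at most $4k\sigma/i$.

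At most $k$ coordinates of $x$ have magnitude at least $\sigma$. Those outside $J$ therefore have total $\ell_1$ norm at most $4k\sigma(1+\ln k)$. The coordinates of magnitude below $\sigma$ have total Euclidean norm at most $\sqrt k\,\sigma$. With $\mathbb B_1$ the unit $\ell_1$ ball,

$$S\subseteq\mathbb R^J+4k\sigma(1+\ln k)\,\mathbb B_1+\sqrt k\,\sigma\,\mathbb B .$$

The claim follows from $\operatorname{gw}(\mathbb B_1)\le\sqrt{2\ln(2n)}$. ∎

Fix $\eta,y,\bar w$ as in the definition of $\mathcal T$. Normalize $\min f_i=0$, so that $f$ and $\mathcal E$ are sums of nonnegative coordinate terms. Put

$$S'=\{x:\mathcal E(x,\bar w)/\eta+f(x)/P\le2\}\supseteq S_{\eta,\bar w},\qquad H=H_{\eta,y}.$$

These sets are solid, about points $x^\circ$ and $w^\circ$, and their diameters are at most $2R$ and $2M$. Write $\kappa=\kappa(7P,\epsilon_f)$ and $j=16(\kappa+1)$.

**Claim.** No $\sigma>0$ satisfies both $m(S',\sigma)\ge4j$ and $m(H,\eta/\sigma)\ge4j$.

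Suppose otherwise, with maximizers $x\in S'$ and $w\in H$, and put $\tau=\eta/\sigma$. Grouping gives $2j$ groups for $x$. Split them into two families of $j$ groups. One family, with union $I$, carries at most half of the sum defining $m(H,\tau)$. Grouping outside $I$ then gives $j$ groups for $w$.

Build $X$ by letting each chosen group in $I$ vary along the segment from $x^\circ$ to $x$, and fixing all other coordinates at $y$. Build $W$ by fixing the coordinates in $I$ at $\bar w$, letting each dual group vary from $w^\circ$ to $w$, and fixing the remaining coordinates at $w^\circ$.

These are $j$-cubes with mutually orthogonal directions and half-sides $\sigma/2$ and $\tau/2$. Summing separately over $I$ and its complement gives

$$\mathcal E\le2\eta+\eta\ \text{ on }X\times W,\qquad f\le2P+5P\ \text{ on }X.$$

Merging $16$ directions at a time gives a $(\kappa+1)$-crease of height $4\eta\ge\epsilon_f$ inside $K_{7P}$. This contradicts the definition of $\kappa$ and proves the claim.

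**Choice of scale.** Let $\sigma_1$ be the least $\sigma\in[\eta/(2M),2R]$ with $m(S',\sigma)\le4j$. It exists because $m(S',2R)\le1$. If $\sigma_1$ is the left endpoint, then $m(H,\eta/\sigma_1)\le1$. Otherwise continuity gives $m(S',\sigma_1)=4j$, and the claim gives $m(H,\eta/\sigma_1)<4j$. By Lemma 3,

$$d(S',\sigma_1)+d(H,\eta/\sigma_1)\le C(1+\kappa)\ln^2\chi .$$

Next put $\sigma_2=2\sqrt{(\Gamma+1)\epsilon_g/L}$. The set $K$ is solid, so grouping and the definition of $\Gamma$ give $m(K,\sigma_2)<2(\Gamma+1)$. Hence $d(K,\sigma_2)\le C(1+\Gamma)\ln^2\chi$. Also $L\sigma_2^2/\epsilon_g=4(\Gamma+1)$.

Take $\sigma=\min\{\sigma_1,\sigma_2\}$. Since $S_{\eta,\bar w}\subseteq S'\cap K$, monotonicity of $d$ gives $\mathcal T\le C(1+\kappa+\Gamma)\ln^2\chi$. Theorem 1 now gives the upper bound.

If $f$ is positively homogeneous, scaling gives $\kappa(7P,\epsilon_f)=\kappa(P,\epsilon_f/7)$. Merging seven directions at a time bounds this by $7\kappa(P,\epsilon_f)+6$. ∎

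### A.6 Proofs of Corollaries 2 and 3

For orthonormal $a_1,\dots,a_k$ and $1\le r\le2$, Khintchine's inequality gives

$$\mathbb E\Big\|\sum_i\pm a_i\Big\|_r^r\ge c\sum_l\Big(\sum_ia_{il}^2\Big)^{r/2}\ge ck, \tag{8}$$

because each inner sum is at most $1$. So a $k$-cube of half-side $\sigma$ has a vertex at $\ell_r$ distance at least $c\sigma k^{1/r}$ from its center. Every vertex is at Euclidean distance $\sigma\sqrt k$.

**Corollary 2.** A cube in $K_P$ satisfies $k\sigma\le CP$ and $\alpha k\sigma^2\le2P$. Conversely, $[-\sigma,\sigma]^k\times\{0\}\subseteq K_P$ whenever $k\sigma+\alpha k\sigma^2/2\le P$. Taking $\sigma=\sqrt{k\epsilon_g/L}$ gives $\lfloor\Gamma_0/2\rfloor\le\Gamma\le C\Gamma_0$.

Now consider a crease of height $\eta\ge\epsilon_f$ in $K_{7P}$. We have $k\sigma\le CP$, and strong convexity gives $\alpha k\sigma^2\le2\eta$. The inclusion

$$\partial_\eta f(\bar x)\subseteq\alpha\bar x+[-1,1]^n+\sqrt{2\alpha\eta}\,\mathbb B$$

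gives $\tau\sqrt k\le\sqrt n+\sqrt{2\alpha\eta}$. If $2\alpha\eta\ge n$, these bounds and $\sigma\tau=\eta$ give $k\le4$. Otherwise they give $k^{3/2}\eta\le CP\sqrt n$ and $\alpha\eta k^2\le8n$. Thus $\kappa(7P,\epsilon_f)\le C(1+\kappa_0)$.

Conversely, let $1\le k\le\kappa_0/4$, $\tau=\sqrt{n/(4k)}$ and $\sigma=\epsilon_f/\tau$. Take $X=[0,2\sigma]^k\times\{0\}$. For $W$, fix the first $k$ coordinates at $1+\alpha\sigma$. Merging the remaining coordinates gives a $k$-cube of half-side $\tau$ inside $[-1,1]^{n-k}$. On these cubes,

$$\mathcal E\le\alpha k\sigma^2/2\le\epsilon_f,\qquad f\le2k\sigma+2\alpha k\sigma^2\le P.$$

Hence $\kappa(P,\epsilon_f)\ge\lfloor\kappa_0/4\rfloor$, and Theorem 3 applies. ∎

**Corollary 3.** Constants may now depend on $p$. Put $\vartheta=|1/2-1/p|$, so the stated exponent is $\vartheta/(1+\vartheta)$. In some order, $f$ and $f^\dagger$ are $\frac1r\|\cdot\|_r^r$ and $\frac1{r'}\|\cdot\|_{r'}^{r'}$, where $1/r=1/2+\vartheta$ and $1/r'=1/2-\vartheta$. Write $\sigma$ for the half-side on the $r$-side and $\tau$ for that on the $r'$-side.

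On a crease of height $\eta\ge\epsilon_f$ in $K_P$, Young's inequality bounds both functions by $C(P+\eta)$. On each cube, the second difference between the center and any two opposite vertices is at most $2\eta$.

For a displacement $v$ on the $r'$-side, that second difference is at least $c\|v\|_{r'}^{r'}$. Since $\|v\|\le n^\vartheta\|v\|_{r'}$,

$$\tau\sqrt k\le Cn^\vartheta\eta^{1/r'}.$$

On the $r$-side, with center $z$, it is at least $c\sum_iv_i^2(|z_i|+|v_i|)^{r-2}$. By Hölder's inequality this is at least $c\|v\|_r^2(P+\eta)^{-2\vartheta}$. Then (8) gives

$$\sigma k^{1/r}\le C\eta^{1/2}(P+\eta)^\vartheta.$$

Multiplying the two bounds yields $k^{1+\vartheta}\le C(nP/\epsilon_f)^\vartheta$.

Conversely, take $k\le n/4$ and put $t=(cP/k)^{1/r}$ and $\sigma=\frac t2\sqrt{\epsilon_f/P}$. On $k$ coordinates, let the $r$-side variable range over $[t-\sigma,t+\sigma]$ and fix the other variable at $t^{r-1}$. On the remaining coordinates, fix the $r$-side variable at $0$ and allow the other any magnitude up to $(c\epsilon_f/n)^{1/r'}$.

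For small $c$, we have $\mathcal E\le\epsilon_f$ and $f\le P$ on these boxes. Merging gives a $k$-cube on the $r'$-side with $\tau=\sqrt{n/(4k)}\,(c\epsilon_f/n)^{1/r'}$. Thus

$$\sigma\tau\ge c'\epsilon_f\,(nP/\epsilon_f)^\vartheta\,k^{-1-\vartheta}.$$

This is at least $\epsilon_f$ whenever $k\le c''(nP/\epsilon_f)^{\vartheta/(1+\vartheta)}$, which gives the required crease. ∎
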